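# Mark-VI: The Optimal Exponent for Planning with a Generative Model in High-Branching MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

On-the-go abstraction algorithms such as OGA-UCT share value estimates between state-action pairs that lead to common successors. They degrade when the stochastic branching factor is high. We show that high branching can lower the worst-case cost of planning, and we determine by how much.

Consider MDPs with $N$ states in which two independent successors of any state-action pair coincide with probability at most $N^{-\beta}$, for a known $0<\beta<1$. Let the number of actions, the horizon and the inverse accuracy be $N^{o(1)}$. Given a simulator that can be called at any state, our algorithm Mark-VI finds a near-optimal action with

$$N^{\min\{1-\beta/3,\;3/2-\beta\}+o(1)}$$

calls and as much time. This is sublinear in $N$, and it needs no symmetry, features, metric or transition probabilities. We prove a matching lower bound with two actions, constant accuracy and horizon $O(\log^2N)$. In the same setting, planners that simulate only from states they have already reached need $N^{\min\{1,\,3/2-\beta\}-o(1)}$ calls. Both lower bounds concern planners that see transitions only through samples.

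## Introduction

There are two general ways to plan in a Markov Decision Process (MDP) from a simulator. Tree sampling is exponential in the horizon (Kearns, Mansour, and Ng 2002). Tabular methods are linear in the number of states (Azar, Munos, and Kappen 2013). Automatic abstraction tries to avoid both costs by discovering which search nodes can share their estimates.

OGA-UCT (Anand et al. 2016) discovers such nodes during search, by comparing where state-action pairs lead. Its authors identify very high stochastic branching as its weak point, and they mitigate it by pruning unlikely transitions. Schmöcker, Dockhorn, and Rosenhahn (2025) observe that these methods need nearly all outcomes of a node to be sampled, and they call for a different approach. This leaves a basic question. When each action has far more outcomes than can be sampled, how much can a planner gain from the few successors that different nodes happen to share?

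We answer this question for simulators that can be called at any state. Suppose there are $N$ states, every pair has effective branching at least $B$, and the remaining parameters are $N^{o(1)}$. Then

$$\frac NB\cdot\min\{B^{2/3},N^{1/2}\}\cdot N^{o(1)}$$

calls suffice (Theorem 1). In effect, the planner handles $N/B$ abstract nodes and draws at most about $B^{2/3}$ outcomes of each. For $B=N^\beta$ with $0<\beta<1$ and horizon at least $2\ln^2N$, no sample-based planner has a smaller exponent (Theorem 2). The optimal exponent changes slope at $B=N^{3/4}$.

Our algorithm restarts the simulator at random states, and this cannot be avoided. At the same horizons, a sample-based planner confined to its own search graph needs $N^{1-o(1)}$ calls whenever $B\le\sqrt N$, however it aggregates nodes (Theorem 3).

## Background and Related Work

We consider a cost-minimization MDP $(S,A,\mathcal T,C,H)$ with $N=|S|$. For a pair $z=(s,a)$, write $p_z=\mathcal T(s,a,\cdot)$. Let $\langle p,f\rangle=\sum_xp(x)f(x)$ and $\|f\|^2=\langle f,f\rangle$. The optimal values satisfy $V^*(s,H)=0$ and

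$$Q^*(s,a,d)=C(s,a)+\langle p_{s,a},V^*(\cdot,d+1)\rangle,\qquad V^*(s,d)=\min_aQ^*(s,a,d).$$

We assume that $C$ and $V^*$ take values in $[0,1]$. Any costs in $[0,1]$ satisfy this after division by $H$.

The MDP has **branching at least $B$** if $\|p_z\|^2\le1/B$ for every $z$. It suffices that no outcome has probability above $1/B$. We write

$$m=N/B,\qquad t_*=\min\{B^{2/3},N^{1/2}\}.$$

A simulator call at $z$ returns its cost and an independent successor. A **global** planner may call any pair, as in the standard generative model. A **local** planner may call only the start state and states returned earlier. Time bounds charge one unit for a call, a uniform draw from $S$, a table lookup or an arithmetic operation.

### Planning from a Simulator

Tabular algorithms make at least $N|A|$ calls (Azar, Munos, and Kappen 2013; Sidford et al. 2018; Agarwal, Kakade, and Yang 2020). They are optimal for solving the whole MDP, which does not settle the cost of one decision under high branching.

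Mesh methods reuse a sample of states through importance weights (Rust 1997; Broadie and Glasserman 2004; Lev-Yehudi and Indelman 2026). Their guarantees need computable, possibly smoothed, transition densities and controlled density ratios. With $B$ equally likely outcomes, a uniform mesh needs about $N/B$ states. Its dense backup then takes $(N/B)^2$ evaluations, which exceeds $N$ for $B<\sqrt N$.

Belomestny (2026) shows that noise improves the accuracy exponent in continuous MDPs whose transitions vary continuously with the state. That algorithm also combines a table with a short recursion. We assume no geometry on the states.

### Abstractions and Collisions

AS-UCT (Jiang, Singh, and Lewis 2014), ASAP-UCT (Anand et al. 2015) and OGA-UCT partition search nodes according to their transitions. None has a finite-sample bound of the kind proved here.

Comparing two distributions through collisions is the subject of closeness testing (Batu et al. 2013; Valiant 2011). The exponent $2/3$ arises there because frequent outcomes hide collisions among rare ones, and Theorem 2 uses that device. A planner must relate up to $N|A|$ distributions, no two of which need be close.

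## Design Choices for High Branching

Table 1 places our algorithm among the existing ones. This section gives intuition only.

| | Tabular | Mesh | OGA-UCT | Mark-VI |
|---|---|---|---|---|
| uses transition probabilities | no | yes | yes | no |
| states simulated | all | from a proposal | reached | uniform samples and their successors |
| unit of sharing | state value | weighted sample | class of pairs | signed mark |

Table 1: How planners share information between nodes.

**Partitions *vs.* Marks:** When the prediction for a pair is wrong, we write $+M$ or $-M$ on $t$ of its sampled successors, without evaluating them. To predict for another pair, we average the marks on its successors. One update shifts a prediction by about $Mt/B$, so we take $M\approx B/t$. Averaging marks of this size takes about $M^2$ samples. The two costs balance at $t=B^{2/3}$.

**One Table *vs.* Several:** A table trained on somewhat more than $m$ pairs is wrong on a small fraction $\rho$ of the states. A transition can concentrate on those states unless $\rho\ll1/m$. We therefore add one step of lookahead and train a second table on the remaining error. That error is sparse, so the same budget now gives error rate $\rho^2$. We repeat this $L$ times.

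**Reached *vs.* Uniform States:** Training on uniform states makes errors rare in the whole state space. High branching then prevents any policy from concentrating on them.

## Mark-VI

The inputs are $B$, numbers $\varepsilon,\delta\in(0,1/2]$, and an integer $1\le L\le\log_2(4m)$. For a large absolute constant $c$, set

$$\eta=\frac{\varepsilon}{23LH},\qquad \rho=\Big(\frac{\eta^2}m\Big)^{1/L}\le\frac12,\qquad \Lambda=c\ln\frac{2N|A|H}{\varepsilon\delta}.$$

We first replace each state by $\lceil(132\Lambda/\eta^3)^3\rceil$ identical copies, attaching a uniform copy index to every sampled successor. This preserves $m$ and all values. It multiplies $N$ and $B$ by a factor that Theorem 1 absorbs. In the algorithm and its analysis, $N$, $B$ and $t_*$ refer to the enlarged MDP. Thus $B^{1/3}\ge132\Lambda/\eta^3$, and $e^\Lambda\ge2N|A|$ for large $c$. Put

$$t=\lceil10\Lambda t_*/\eta\rceil,\qquad M=\frac{\eta B}{12t}\ge\frac1\eta,\qquad \nu=\lceil4\Lambda/\eta^2\rceil .$$

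A **table** is a function $w:S\to\{-M,0,M\}$, stored by its nonzero entries. There are three primitives.

- Mark$(w,z,\sigma)$ draws a Poisson$(t)$ number of successors of $z$ and overwrites their entries with $\sigma M$.
- Read$(w,z)$ averages $w$ over $t$ fresh successors of $z$.
- Avg$(Y,z)$ runs a randomized procedure $Y$ independently at $\nu$ fresh successors of $z$ and averages the outputs.

**Fitting a Table (Algorithm 1):** Updates are made only on errors, as in the perceptron (Novikoff 1962). We stop after a long run without errors, as in Angluin (1988).

```
Algorithm 1  Fit(Y, α, γ)
  w ← 0;  K ← ⌊24αm/η²⌋ + 1;  R ← ⌈Λ/γ⌉
  repeat
      draw z uniformly from S × A
      err ← Avg(Y, z) − Read(w, z)
      if |err| > 3η then Mark(w, z, sign(err))
  until R consecutive rounds made no mark, or K marks were made
  return w
```

**Evaluating a State (Algorithm 2):** A finer estimate replaces a coarser one only when they clearly disagree, in the spirit of Lepski (1990). As a result, most corrections are exactly zero. Here clip is projection onto $[0,1]$.

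```
Algorithm 2  Eval(s, d, j)
  U_0, ..., U_j ← 0
  if d < H then for i = 1, ..., j
      W_i ← clip( min_a [ C(s,a) + Avg(Eval(·, d+1, i−1), (s,a))
                                 + Read(w[d,i], (s,a)) ] )
      U_i ← W_i if |W_i − U_{i−1}| > 14iη, else U_{i−1}
  return U_j
```

**Main Procedure (Algorithm 3):** The tables are built backward in time.

```
Algorithm 3  Mark-VI
  for d = H−1, ..., 0 and j = 1, ..., L
      let Y(x) run Eval(x, d+1, L) once and output U_L − U_{j−1}
      w[d,j] ← Fit(Y, ρ^(j−1), ρ^j / (4|A|))

  Query(s, a, d):  return C(s,a) + Avg(Eval(·, d+1, L), (s,a))
```

## Characteristics of Mark-VI

**Theorem 1.** *Let an MDP with costs and optimal values in $[0,1]$ have branching at least $B$. Let $1\le L\le\log_2(4N/B)$ be an integer, and put $G=(2|A|H\ln(2N/\delta)/\varepsilon)^{O(L)}$. The global planner Mark-VI builds its tables with*

$$(N/B)^{1+1/L}\,t_*\,G$$

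*calls. With probability at least $1-\delta$, the tables have the following property. For every $(s,a,d)$, Query uses $t_*G$ calls and is within $\varepsilon$ of $Q^*(s,a,d)$ with probability at least $1-\delta$. The same bounds hold for time.*

Querying every action yields a $2\varepsilon$-optimal one. If $|A|$, $H$, $1/\varepsilon$ and $\ln(1/\delta)$ are $N^{o(1)}$, letting $L$ grow slowly gives the exponent in the abstract.

**Proof:** We proceed in five parts. We use the bound $\mathbb Ee^{\theta X}\le\exp(\theta^2\mathbb EX^2)$ for centered $X$ with $|\theta X|\le1$. Define

$$\bar K=25m/\eta^2,\qquad \pi=\min\{1,\bar Kt/B\},\qquad \theta=16\Lambda/(t\eta).$$

Then

$$2\theta M\le1,\qquad \theta M^2\pi\le\eta/32.\tag{1}$$

The first inequality says $t^2\ge8\Lambda B/3$, which holds because $t_*^2\ge B$. The second says $t^3\ge32\Lambda B^2\pi/9$. It follows from $\pi\le1$ when $t_*=B^{2/3}$, and from $B^2\pi\le25Nt/\eta^2$ when $t_*=\sqrt N$.

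Suppose the $k$-th mark uses distribution $p_k$ and sign $\sigma_k$. By Poisson sampling, it hits the states independently. Let $I_k(x)$ indicate a hit, so that its mean is $q_k(x)=1-e^{-tp_k(x)}$. Then

$$q_k\le tp_k,\qquad \sum_x|q_k(x)-tp_k(x)|\le\frac{t^2}{2B}.\tag{2}$$

**Part 1: Tables can be read.** Call $w$ *readable* if $p_z\{w\ne0\}\le3\pi$ for all $z$. A sampled entry of a readable table has variance at most $3M^2\pi$. By (1), Read then misses $\langle p_z,w\rangle$ by more than $\eta$ with probability at most

$$2\exp(-t\theta\eta+3t\theta^2M^2\pi)\le e^{-\Lambda}.$$

We claim that all tables formed by at most $\bar K$ adaptively chosen marks are readable, except with probability $e^{-\Lambda}$. This is trivial if $\pi=1$. Otherwise, fix $z$. We have $\sqrt B\,p_z(x)\le1$ and $\langle p_z,p_k\rangle\le1/B$. Conditionally on the past,

$$\mathbb E\exp(\sqrt B\langle p_z,I_k\rangle)\le\exp(2\sqrt B\langle p_z,q_k\rangle)\le\exp(2t/\sqrt B).$$

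Hence $\sum_k\langle p_z,I_k\rangle>3\pi$ has probability at most $e^{-\sqrt B\pi}\le e^{-2\Lambda}$. A union bound over $z$ proves the claim.

**Part 2: Few marks are needed.** Fix $f:S\to[-1,1]$ with $\|f\|^2\le\alpha N$ and $\alpha\le1$. Let $K\le\bar K$ be as in Algorithm 1. Call the $k$-th mark *corrective* if $\sigma_k\langle p_k,f-w_{k-1}\rangle\ge\eta$. We claim that any adaptive rule makes $K$ marks, all corrective, with probability at most $e^{-\Lambda}$.

First fix the sequence of pairs and signs. With products taken pointwise, the table and its mean $v_k=\mathbb Ew_k$ satisfy

$$w_k=w_{k-1}+I_k(\sigma_kM-w_{k-1}),\qquad v_k=v_{k-1}+q_k(\sigma_kM-v_{k-1}).$$

Using $|v_{k-1}|\le M$ and $v_{k-1}(f-v_{k-1})\le1/4$, we obtain

$$\begin{aligned}\|v_k-f\|^2-\|v_{k-1}-f\|^2&=-2M\sigma_k\langle q_k,f-v_{k-1}\rangle+2\langle q_k,v_{k-1}(f-v_{k-1})\rangle+\|q_k(\sigma_kM-v_{k-1})\|^2\\&\le-2M\sigma_k\langle q_k,f-v_{k-1}\rangle+t/2+4M^2t^2/B.\end{aligned}$$

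Let $Z=\sum_k\sigma_k\langle q_k,v_{k-1}-w_{k-1}\rangle$. Sum over $k$, divide by $2Mt$, and replace $q_k/t$ by $p_k$ using (2) and $|f-w_{k-1}|\le2M$. This gives

$$\sum_k\sigma_k\langle p_k,f-w_{k-1}\rangle\le\frac{\alpha N}{2Mt}+K\Big(\frac1{4M}+\frac{3Mt}B\Big)+\frac Zt\le\frac{6\alpha m}\eta+\frac{K\eta}2+\frac Zt .$$

If all $K$ marks are corrective, it follows that $Z>Kt\eta/4$.

Put $\Delta_j=(I_j-q_j)(\sigma_jM-w_{j-1})$, so that $w_j-v_j=(1-q_j)(w_{j-1}-v_{j-1})+\Delta_j$. Unrolling this recurrence gives

$$Z=-\sum_j\langle\Delta_j,F_j\rangle,\qquad F_j=\sum_{k>j}\sigma_kq_k\prod_{j<i<k}(1-q_i).$$

The $F_j$ are deterministic. Without the signs their terms telescope, so $|F_j|\le\min\{1,\sum_kq_k\}$. Therefore

$$\sum_j\langle q_j,F_j^2\rangle\le\min\{Kt,K^2t^2/B\}\le Kt\pi .$$

The terms $\Delta_j(x)F_j(x)$ are martingale differences bounded by $2M$, with conditional variance at most $4M^2q_j(x)F_j(x)^2$. By (1),

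$$\Pr[Z>Kt\eta/4]\le\exp(-\theta Kt\eta/4+4\theta^2M^2Kt\pi)\le e^{-2\Lambda K}.$$

Marks use fresh samples. So this also bounds the probability that an adaptive rule follows the fixed sequence with all marks corrective. There are $(2N|A|)^K\le e^{\Lambda K}$ sequences, and the claim follows.

**Part 3: Fit succeeds.** Let $Y$ take values in $[-1,1]$ and have mean $f$ as in Part 2. By Hoeffding's inequality, Avg misses $\langle p_z,f\rangle$ by more than $\eta$ with probability at most $e^{-\Lambda}$.

Fit runs for at most $KR$ rounds. While Avg and Read are both $\eta$-accurate, every mark is corrective, and every drawn pair with $|\langle p_z,f-w\rangle|>5\eta$ causes a mark. If such pairs form more than a $\gamma$ fraction, $R$ draws miss them with probability at most $e^{-\Lambda}$. We also abort if a Poisson variable exceeds $3t$, which has probability at most $e^{-t}\le e^{-\Lambda}$ per mark.

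Thus, except with probability $6KRe^{-\Lambda}$, Fit returns a readable table with

$$|\langle p_z,f-w\rangle|\le5\eta\quad\text{for all but a $\gamma$ fraction of pairs.}\tag{3}$$

**Part 4: Errors become rare.** Given the tables, let $u_{d,j}(s)$ be the mean of Eval$(s,d,j)$. We show by backward induction that, if the calls to Fit succeed, then in Eval$(s,d,L)$ with uniform $s$,

$$\Pr[U_L\ne U_j]\le\rho^j\qquad(0\le j\le L).\tag{4}$$

This is trivial for $d=H$ and for $j=0$. Assume it at depth $d+1$. The target of $w[d,j]$ is $f=u_{d+1,L}-u_{d+1,j-1}$, and (4) gives $\|f\|^2\le\rho^{j-1}N$. So Part 3 applies.

Let $g_d(s)=\operatorname{clip}\min_a[C(s,a)+\langle p_{s,a},u_{d+1,L}\rangle]$. Call $W_j$ *accurate* if it is within $7\eta$ of $g_d(s)$. By (3), for uniform $s$ it is inaccurate with probability at most

$$\rho^j/4+2|A|e^{-\Lambda}\le\rho^j/2 .$$

If $W_j$ is accurate, then $|U_j-g_d(s)|\le14j\eta+7\eta$. Every accurate $W_i$ with $i>j$ is then within $14(j+1)\eta\le14i\eta$ of $U_j$, and does not replace it. So $U_L=U_j$ unless one of $W_j,\dots,W_L$ is inaccurate. This has probability at most $\sum_{i\ge j}\rho^i/2\le\rho^j$, which proves (4).

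**Part 5: Accuracy and cost.** Let $\phi(s)$ be the probability that $W_L$ is inaccurate at $(s,d)$. Then $\|\phi\|^2\le\rho^LN=\eta^2B$. By Cauchy–Schwarz, $\langle p_z,\phi\rangle\le\eta$ for *every* pair $z$. Also $|u_{d,L}-g_d|\le21L\eta+\phi$.

Put $E_d=\max_z\langle p_z,|u_{d,L}-V^*(\cdot,d)|\rangle$. Since $|g_d-V^*(\cdot,d)|\le E_{d+1}$ pointwise, we have

$$E_d\le E_{d+1}+22L\eta,\qquad E_H=0.$$

Hence Query errs by at most $22LH\eta+\eta\le\varepsilon$, except with probability $e^{-\Lambda}\le\delta$.

In every call to Fit we have $\alpha\ge\eta^2/m$, so

$$KR\le125|A|\Lambda m/(\rho\eta^2)\le125|A|\Lambda m^{1+1/L}/\eta^4.$$

For large $c$, the $HL$ calls to Fit therefore fail with total probability at most $\delta$.

The cost $c_j$ of Eval$(\cdot,\cdot,j)$ satisfies $c_j\le c_{j-1}+|A|(t+\nu+\nu c_{j-1})$. Thus $c_L\le(3|A|\nu)^Lt$. A query, or a round of Fit, costs $O(\nu(3|A|\nu)^Lt)$. Multiplying by the number of rounds gives the stated bounds. □

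**Noisy Factored Domains:** Suppose that, after an arbitrary transition, each of $n$ state bits is flipped independently with probability $p$. By convexity, the branching is at least $(p^2+(1-p)^2)^{-n}$. For $p=0.1$ and $|A|,H,1/\varepsilon$ polynomial in $n$, Theorem 1 gives a global planner making $O(1.88^n)$ calls, whatever the transition logic.

## Lower Bounds

Say that a planner *solves* a class of MDPs if, on each member, it returns with probability at least $2/3$ an action whose $Q^*$-value at the start state is within $1/2$ of optimal. Planners may be randomized and adaptive. They see the MDP only through simulator calls.

**Theorem 2.** *Let $N$ be large, let $B\le N/\ln^{11}N$ be a positive integer, and let $H\ge2\ln^2N$. Every global planner that solves the two-action, $N$-state, horizon-$H$ MDPs with branching at least $B$ makes*

$$\Omega\big((N/B)\,t_*/\ln^9N\big)$$

*calls in the worst case.*

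**Theorem 3.** *Under the same conditions, every local planner makes*

$$\Omega\big(\min\{N,N^{3/2}/B\}/\ln^{13}N\big)$$

*calls in the worst case.*

The algorithm's parameters play no further role, and we reuse their letters. Let $D=\lceil\ln^2N\rceil$, and let $T$ be the planner's budget.

### Domain Descriptions

Both domains place a needle in a tree (Kearns, Mansour, and Ng 2002) above a combination lock with hidden state types, as in Krishnamurthy, Agarwal, and Langford (2016).

Take a complete binary tree with $k\ge2$ leaves, in which each vertex is a block of $B$ states. The two actions lead to a uniform state of the left or right child block. The start state lies in the root block. The leaves lead into $D$ further layers, and only layer $D$ has nonzero costs. Layer $D$, a sink block and any unused states all lead to a uniform state of the sink block. The horizon is long enough to incur the cost in layer $D$.

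In *world $i$*, leaf $i$ is special. In *world 0*, no leaf is. We will ensure that in world $i$, with probability $1-o(1)$, only the action toward $i$ is acceptable.

In world 0, some action is returned with probability at most $1/2$. Call the $k/2$ leaves below it *neglected*. It suffices to find a neglected $i$ for which the transcripts in worlds 0 and $i$ are at total variation distance $o(1)$. The planner then succeeds in world $i$ with probability at most $1/2+o(1)$.

### Global Planners

**Proof of Theorem 2:** Let $k$ be the largest power of two with $2kB(2D+1)\le N$. Set

$$n=2kB,\quad R=\min\{B^{1/3},k\},\quad\kappa=D^{-2},\quad b=\frac6{\kappa R},\quad T=\Big\lfloor\frac{\sqrt{nkR}}{D^3}\Big\rfloor .$$

Then $T$ has the claimed order. Since $R^3\le B$, we also have $T\le\kappa n/R$.

Each layer has $n$ *sites*, and site $y$ has two states $(y,\pm1)$. Each site has an independent uniform label $g(y)\in\{\pm1\}$ and an independent uniform *key* action. State $(y,g(y))$ is good and the other is bad. In layer $D$, good states cost 0 and bad states cost 1. A pair has sign $+1$ if it belongs to the special leaf, or consists of a good state and its key. All other pairs have sign $-1$.

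Each layer also has a vector $h\in\{0,1\}^n$ marking its *hubs*. To enter the layer, a pair of sign $\sigma$ draws a *ticket* $(y,\xi)$, with $\xi=\pm1$, with probability proportional to $1+\xi+Rh(y)$. It then moves to $(y,\xi\sigma g(y))$. Each site has probability at most $2R/n\le1/B$, so the branching is at least $B$.

For each layer independently, draw $h$ and $T$ tickets with joint probability proportional to

$$\prod_y\mathrm{Bernoulli}_{\kappa/R}(h(y))\prod_{j\le T}\big(1+\xi_j+Rh(y_j)\big).\tag{5}$$

Given $h$, the tickets are independent and have the required law. The simulator uses them in order.

**Part 1: The ticket signs.** Let $X$ list the sites of all tickets. Given $X$, expression (5) factorizes over sites. Sites without tickets keep their Bernoulli law, so $\mathbb E|h|\le T+\kappa n/R\le2\kappa n/R$.

Given $h$, a ticket has $\xi=-1$ with probability at most $R|h|/(2n)$. Let $\zeta$ be the sum of these probabilities over the layers, so that $\mathbb E\zeta\le1/D$. In world $i$, the action toward $i$ has value at most $\zeta$, and the other action has value at least $1-\zeta$, as required.

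Call a site *single* if it has exactly one ticket, and *repeated* if it has more. At a single site, $\xi$ has conditional law $(1+\lambda\xi)/2$, where $\lambda=1/(1+\kappa)$. At a site with $r\ge2$ tickets, the signs have conditional law proportional to

$$(1-\kappa/R)\prod_j(1+\xi_j)+(\kappa/R)\prod_j(1+\xi_j+R).$$

The first term vanishes unless all signs are $+1$. In that case it is at most $(R/\kappa)(2/(R+2))^r\le4/(\kappa R)$ times the second. Flipping one sign changes the second term by a factor of at most $1+2/R$. Hence

$$\text{flipping one sign at a repeated site changes its probability by a factor of at most }e^b.\tag{6}$$

Marginal and conditional laws inherit this bound.

**Part 2: Choosing the leaf.** The *parent* of a site is the leaf or site from which it was first reached. At any time, the *tree of $i$* consists of leaf $i$ and the single sites that descend from it through single sites.

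A call is *early* for $i$ once its site has joined this tree, if the call was made before the site joined. A ticket of a repeated site is *masked* for $i$ if it, or an earlier ticket of the same site, was used by a call from the tree as it then stood. Both notions are determined by $X$ and the transcript.

A site with $r\ge2$ tickets contributes at most $r^2\le2r(r-1)$ masked tickets, summed over $i$. Two tickets of a layer share a site with probability at most $2R/n$. So the expected total is at most $4DT^2R/n$.

Next, let $c(y)$ count the calls made so far at site $y$ and its descendants. Reaching $y$ for the first time creates at most $c(y)$ early calls, summed over $i$. Within a layer, $\sum_yc(y)\le T$. Condition on the labels, the keys, the transcript and the used tickets. By symmetry, each of the at least $n/2$ unreached sites is next with probability at most $2/n$. So the expected total of early calls is at most $2T^2/n$.

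By the choice of $T$,

$$b^2\cdot4DT^2R/n+b\cdot2T^2/n=O(k/D).$$

Some neglected $i$ therefore has $b^2\,\mathbb E[\text{masked}]+b\,\mathbb E[\text{early}]=O(1/D)$ in world 0. Fix this $i$. Stop the planner before any call that would create more than $u=D^{-1/2}b^{-2}$ masked tickets or more than $v=D^{-1/2}b^{-1}$ early calls. In world 0, this happens with probability $o(1)$. It remains to compare the stopped transcripts given $X$.

**Part 3: Removing masked signs.** Modify both worlds by replacing the sign of every masked ticket with a fair coin. Condition on $X$, the labels and the keys. Unmasked tickets keep their conditional laws, because all earlier tickets of their site are unmasked.

By (6), each masked ticket contributes at most $\tanh^2(b/2)\le b^2/4$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, each world moves by at most $b\sqrt{u/8}=o(1)$ in total variation.

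**Part 4: Comparing the modified worlds.** Fix a stopped transcript. Its probability is an average, over labels and keys, of a product. Only three kinds of factors depend on the sign of leaf $i$ or on the labels and keys in its final tree:

(a) the factors $(1+\lambda\xi)/2$ for tickets of tree sites;

(b) the indicators of costs observed at tree sites in layer $D$;

(c) the laws of unmasked signs at repeated sites, through at most $v$ early calls.

By (6), freezing the tree's variables in (c) changes the product by a factor within $e^{\pm bv}$. The log-likelihood ratio of the two worlds is thus within $2bv=o(1)$ of the value $\ell$ computed from (a) and (b) alone. We bound $\ell$ for every transcript.

For a tree site $y$, let $L_y$ be the log-likelihood ratio of $g(y)=+1$ against $-1$, given the factors below it. For a pair $z$, let $\ell_z$ be the corresponding ratio for its sign. Put $\Gamma=\ln\frac{1+\lambda}{1-\lambda}=\Theta(\ln D)$ and $x_y=\min\{|L_y|,\Gamma\}$. A child $y$ reached from $z$ contributes

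$$\pm\ln\frac{1+\lambda\tanh(L_y/2)}{1-\lambda\tanh(L_y/2)}$$

to $\ell_z$. This has absolute value at most $x_y$.

Exactly one of a site's four pairs has sign $+1$. So, above layer $D$,

$$L_y=\ln\frac{e^{\ell_{+,0}}+e^{\ell_{+,1}}}2-\ln\frac{e^{\ell_{-,0}}+e^{\ell_{-,1}}}2 .$$

Let $\psi(s)=\ln\frac{1+e^s}2$. It is convex, vanishes at 0, and is at least $s/2$. We have $|\ln\frac{e^\alpha+e^{\alpha'}}2|\le\psi(|\alpha|+|\alpha'|)$, and $\psi$ is superadditive on $[0,\infty)$. Hence $|L_y|\le\psi(s)$, where $s$ is the sum of $x_{y'}$ over the children $y'$ of $y$.

Since $\psi(2\Gamma)\le2\Gamma-\frac12$, convexity gives $x_y\le(1-\frac1{4\Gamma})s$ for $s\le2\Gamma$. For $s>2\Gamma$, the same bound follows from $x_y\le\Gamma$. There are at most $T$ tree sites in layer $D$, so

$$|\ell|\le T\,\Gamma\Big(1-\frac1{4\Gamma}\Big)^{D-1}=o(1).$$

The two worlds are therefore at total variation distance $o(1)$. □

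### Local Planners

**Proof of Theorem 3:** Let $k$ be the largest power of two with $4kB\le N$. Set

$$n=\Big\lfloor\frac N{6D}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{\sqrt n}{D^5}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac n{2D^4},\frac{k\tau}D\Big\}\Big\rfloor .$$

Then $T$ has the claimed order. We hide part of each layer by moment matching, as in lower bounds for support estimation (Wu and Yang 2019).

**Part 1: Two distributions.** Let $y_0=1$ and $y_j=D^2j^2$ for $1\le j\le D$. Let $a_j$ be the Lagrange weights with $\sum_ja_jP(y_j)=P(0)$ for all polynomials $P$ of degree at most $D$. For $j\ge1$,

$$|a_j|=\frac1{y_j-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac4{y_j}.$$

Since $\sum_ja_j=1$, we get $a_0=1+O(D^{-2})$.

A layer contains $n$ *hidden* states and $D+1$ further classes, of sizes $n_0=\lceil a_0n\rceil$ and $n_j=\lceil4n/y_j^2\rceil$. Define distributions $p$ and $q$ by the following weights per state.

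| | hidden | class $j$ |
|---|---|---|
| $p$ | $0$ | $y_j$ |
| $q$ | $1$ | $y_j-na_j/n_j\in[0,2y_j]$ |

Both have total weight $W=\sum_jn_jy_j$, and $n\le W\le n(1+O(D^{-2}))$. Thus $q$ gives the hidden states mass $1-O(D^{-2})$. The layer has at most $3n$ states, and every probability is at most $\mu=2D^4/n\le1/B$. We name the states by a uniformly random permutation.

**Part 2: They are hard to distinguish.** Draw $T$ samples from $p$, followed by $\tau$ samples from either $p$ or $q$. We claim that the two experiments are at total variation distance $O(D^{-2})$.

Let $m_p(r)$ and $m_q(r)$ be the masses of the states seen exactly $r$ times in the first sample. Put $F_r(y)=\binom Tr(y/W)^r(1-y/W)^{T-r}$. Then

$$\mathbb Em_q(r)-\mathbb Em_p(r)=\frac nW\Big(F_r(0)-\sum_ja_jF_r(y_j)\Big).$$

Monomials of degree at most $D$ cancel. The coefficients of $(y/W)^l$ in the $F_r$ have absolute values summing to $2^l\binom Tl$, and $2Ty_j\le W$. So the absolute values of these differences sum to $O(1/D!)$.

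Changing one sample changes $m_p(r)$ or $m_q(r)$ by at most $2\mu$. By the Efron–Stein inequality, each has variance at most $2T\mu^2\le2\mu$. Counts $r>D$ carry expected mass at most $1/D!$. Hence $\mathbb E\|m_p-m_q\|_1=O(D\sqrt\mu)$.

We can therefore couple the experiments so that the first samples agree, and corresponding states of the second samples have equal first-sample counts, except with probability $O(\tau D\sqrt\mu)$. The last $\tau$ samples are distinct except with probability $\tau^2\mu$. Given the first sample, these counts and distinctness, the random naming makes all compatible second samples equally likely in both experiments. The distance is thus $O(\tau D\sqrt\mu+\tau^2\mu)=O(D^{-2})$.

**Part 3: The lock.** Use independent copies of this construction for the $D$ layers, and give every state an independent uniform key. The special leaf and the key actions of hidden states enter the next layer by $q$. All other pairs enter by $p$. In layer $D$, hidden states cost 0 and the others cost 1. In world $i$, the two root actions have values $O(1/D)$ and $1$.

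Let the tree of $i$ consist of leaf $i$ and its descendants, where a state's parent is the pair that first returned it. Some neglected $i$ receives at most $2T/k\le2\tau/D$ calls in its tree, in expectation in world 0. Stop the planner before it makes more than $\tau$ such calls.

Let $E$ be the event that the tree contains a path from layer 1 to layer $D$ using only keys. In world 0 the keys are independent of the transcript. So stopping or $E$ has probability at most $2/D+T2^{1-D}=o(1)$ there.

Now consider world $i$. The planner is local, so every hidden state it sees lies in the tree at the end of a path of keys. Hence at most $\tau$ calls use $q$. Moreover, setting all costs in layer $D$ to 1 changes nothing unless $E$ occurs.

Make that change. Then replace $q$ by $p$ in layers $D,D-1,\dots,1$, in this order. When a layer's turn comes, all its states behave alike, so its naming affects the run only through the two sample streams. By Part 2, each replacement moves the joint law of the keys and the stopped transcript by $O(D^{-2})$. After $D$ replacements we have world 0, at total distance $O(1/D)$. Together with the bound on stopping and $E$, this shows that worlds 0 and $i$ are at distance $o(1)$. □

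## Conclusions

For branching $N^\beta$ with $0<\beta<1$, the worst-case exponent of sample-based planning with a generative model is $\min\{1-\beta/3,\,3/2-\beta\}$. This holds when the horizon is at least $2\ln^2N$ and the horizon, action count and inverse accuracy are $N^{o(1)}$. Shared successors alone make planning sublinear in the number of states, even when no two nodes are equivalent. For $\beta\le1/2$, any gain in the exponent requires calls outside the search graph.

The overhead in Theorem 1 is large, and we make no claim about practical performance. We do not know whether the local lower bound is tight for $\beta>1/2$. Neither lower bound covers planners that evaluate transition probabilities, as OGA-UCT does, and we leave the exponent for that model open.
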